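# Complementary cooperation and exact solutions of the inverse power index problem for spread targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse power index problem asks for a voting rule with a prescribed distribution of power. We solve it exactly for a wide class of targets, using the complementary weighted multiple majority game (C-WMMG) of Cao and Yang. Call a distribution $\sigma$ on $n$ players *spread* if $\sigma_{\max}\log(2/\sigma_{\min})$ is below a small absolute constant. Every spread distribution with a common denominator at most $2^n$ is the normalized Penrose-Banzhaf vector of a decisive C-WMMG of dimension $O(n^2)$. For decisive games, this becomes false if the constant is large. A spread distribution is the Shapley-Shubik vector of a decisive simple game if and only if it satisfies two explicit divisibility conditions, and a C-WMMG of dimension $O(n^3)$ then suffices. We also prove an exact converse to Talagrand's influence inequality. Suppose that a positive vector $b$ satisfies the necessary parity condition, has Euclidean norm at most $1/2$, and has Talagrand sum above an absolute constant after its $\Theta(\log(2/b_{\min}))$ largest entries are deleted. Then $b$ is the influence vector of a monotone self-dual Boolean function. These are existence results, and their constants restrict them to large $n$.

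## 1 Introduction

Every voting rule distributes power, whether or not its designers have thought about it. Power indices measure this distribution once the rule is given. A designer faces the opposite task: the shares have been agreed, and a rule that delivers them is wanted.

Cao and Yang [3] regard this inverse problem as, in a sense, the final purpose of measuring power. They suggest trying a non-additive voting mechanism, built on what they call complementary cooperation. We follow this suggestion, allowing the dimension of their model to grow polynomially with the number of players.

### 1.1 Additive design vs. complementary design

Consider the target $(2,\dots,2,1)/(2n-1)$ of Kurz and Napel [11]. No weighted majority game attains it, under either the Penrose-Banzhaf or the Shapley-Shubik index. In a weighted game, players of equal power are interchangeable. So a coalition wins if it has at least $a$ of the first $n-1$ players together with player $n$, or at least $a'\ge a$ of them without her. If $a=a'$, player $n$ has no power. If $a<a'$, she can replace any member of a winning coalition, and so has at least as much power as the others.

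Now give weights to *committees*, that is, to sets of players. A committee casts its weight when its members agree and abstains otherwise. Committees of one player give ordinary weighted voting. Larger committees can break ties while giving very little power to any one member. We show that polynomially many of them suffice for exact design.

### 1.2 Model description and basic notations

Let $N=\{1,\dots,n\}$ with $n\ge3$. In a C-WMMG of *dimension* $d$, player $i$ has a nonnegative vector $(y_i^1,\dots,y_i^d)$. A coalition $C$ has strength
$$q(C)=\sum_{r=1}^d\max_{i\in C}y_i^r,\qquad q(\emptyset)=0,$$
and it wins if $q(C)>q(N\setminus C)$. A simple game is *decisive* if exactly one of $C$ and $N\setminus C$ wins, for every $C$.

We identify $C$ with the vector $x\in\Omega=\{-1,1\}^n$ that equals $1$ on $C$, and write $|x|=|C|$. A decisive game is then an odd increasing function $f:\Omega\to\{-1,1\}$.

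For a nonempty $S\subseteq N$, let $g_S(x)$ be $1$ if $x=1$ on $S$, $-1$ if $x=-1$ on $S$, and $0$ otherwise. A coordinate in which the members of $S$ have value $\xi$, and all others have $0$, contributes $\xi g_S(x)$ to $q(C)-q(N\setminus C)$. We call a formal sum
$$F=\sum_S\xi_Sg_S,\qquad \xi_S>0,$$
a *margin*. If a margin has $d$ terms and no zeros on $\Omega$, then $\operatorname{sign}F$ is a decisive C-WMMG of dimension $d$. Player $i$ is *active* in $F$ if $F$ has a term $\xi g_{\{i\}}=\xi x_i$.

Logarithms are to base 2, and $\operatorname{sign}0=0$. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and
$$M_n=\operatorname{lcm}(1,\dots,n),\qquad \gamma(t)=\frac{t}{\log(2/t)},\qquad\gamma(0)=0.$$
A *distribution* is a nonnegative vector with sum 1. It is *spread* if its entries are positive and
$$\sigma_{\max}\log(2/\sigma_{\min})\le c:=2^{-30}.\tag{1}$$
For shares that are at least polynomially small, (1) asks that no share exceed a small multiple of $1/\log n$. No constant has been optimized.

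### 1.3 Main power indices

Let $x^{i\pm}$ be $x$ with its $i$-th entry set to $\pm1$, and put $\partial_if(x)=\frac12(f(x^{i+})-f(x^{i-}))$. Under $\mathbb P_p$, the entries of $x$ are independent and equal $1$ with probability $p$. We treat two cases together:
$$\text{case PB: }\ \mathbb P=\mathbb P_{1/2},\qquad\qquad\text{case SS: }\ \mathbb P=\int_0^1\mathbb P_p\,dp.$$
For any $f:\Omega\to\mathbb R$, put $\psi_i(f)=\mathbb E\,\partial_if$. For a simple game, this is the Penrose-Banzhaf index in case PB, where it also equals the influence of $i$ and $\mathbb E[fx_i]$. In case SS it is the Shapley-Shubik index, by Owen's formula [17]. The *normalized* Penrose-Banzhaf vector is $\psi(f)$ divided by the sum of its entries.

### 1.4 Contribution and organization of this paper

We obtain three results.

**(i) An exact converse to Talagrand's inequality** (Theorem 1). The Penrose-Banzhaf vector $b$ of a decisive game has three properties. The numbers $2^{n-2}b_i$ are integers of equal parity, $\|b\|_2\le1$, and $\sum_i\gamma(b_i)$ is at least a positive absolute constant. Conversely, let $b_1\ge\dots\ge b_n>0$ satisfy the parity condition together with
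$$\|b\|_2\le\tfrac12\qquad\text{and}\qquad\sum_{i>4000\log(2/b_n)}\gamma(b_i)>208.$$
Then $b$ is the Penrose-Banzhaf vector of a decisive C-WMMG of dimension $O(n^2)$. The number of deleted entries has the right order (Example 2).

**(ii) Exact Penrose-Banzhaf design** (Theorem 2). Let $\sigma$ be spread and rational, with least common denominator $Q$. If $Q\|\sigma\|_2\le2^{n-4}$, a decisive C-WMMG of dimension $O(n^2)$ attains $\sigma$. If $Q\|\sigma\|_2>2^{n-2}$, no decisive game does. The constant in (1) cannot be made arbitrarily large here (Example 1).

**(iii) A characterization of spread Shapley-Shubik vectors** (Theorem 3). A spread distribution is attained by a decisive game if and only if all the numbers $M_n\sigma_i$ and $M_{n-1}(\sigma_i-\sigma_j)$ are even integers. Dimension $O(n^3)$ then suffices.

It follows that, for either index, every real distribution with $\sigma_{\max}\le c'/\log n$ is attained up to $\ell_1$-error $2^{-c'/\sigma_{\max}}$, where $c'>0$ is absolute (Corollary 1).

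The proofs start from a rule that meets the target when its ties are settled by lottery. We add committees that shrink the set of ties, each time adjusting the individual weights so that the target is still met. At most $n$ pairs of ties survive. The error made in settling these is cancelled on a family of coalitions reserved in advance.

Section 2 reviews earlier work. Sections 3 and 4 develop the argument common to both indices, and Sections 5 and 6 prove the theorems. Section 7 lists open problems. The arithmetic and the construction of the reserved family are in Appendices A and B.

## 2 Literature Review

Alon and Edelman [1] showed that some distributions concentrated on a few players are far from every normalized Penrose-Banzhaf vector. Kurz [10] extended this to other indices. For targets with small shares, limit theorems such as those of Neyman [14] and of Lindner and Machover [12] give approximate solutions under suitable hypotheses. Approximation schemes for weighted games are due to O'Donnell and Servedio [16] and to De, Diakonikolas and Servedio [5]. Diakonikolas and Pavlou [7] proved hardness of the exact problem for weighted games.

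Less is known about which targets are attained exactly. Kurz and Napel [11] found simple games with normalized Penrose-Banzhaf vector $(2,\dots,2,1)/(2n-1)$ for $6\le n\le18$. Theorem 2 gives such games for all large $n$.

The closest result to ours is that of Dhar, Mittal and Thomas [6], who settled the uniform target for decisive games. It is a Shapley-Shubik vector exactly when $n$ is not a power of 2. It is a normalized Penrose-Banzhaf vector exactly when $n\notin\{2,4,8\}$, where their proof uses a construction of Meyerowitz [13]. For large $n$, both statements are special cases of our theorems, since $M_n/n$ is even exactly when $n$ is not a power of 2.

Talagrand [19], strengthening the theorem of Kahn, Kalai and Linial [8], proved that there is an absolute constant $C_0$ such that
$$\operatorname{Var}g\le C_0\sum_i\gamma\big(\mathbb P_{1/2}[\partial_ig\ne0]\big)\tag{2}$$
for every $\{-1,1\}$-valued function $g$ on a cube with the uniform measure. Klein, Levi, Safra, Shikhelman and Spinka [9] proved a converse in which the prescribed numbers are *upper bounds* for the influences. Theorem 1 gives equality.

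Several of our tools have earlier sources.

- The link between threshold functions and linear optimization over power vectors goes back to Chow [4]. Formula (3) below appears in equivalent forms in [5, 7].
- Our large committees are the tribes of Ben-Or and Linial [2], with sizes adapted to the target as in [9].
- The first step of Lemma 5 adapts Odlyzko's bound on the number of cube vertices in a subspace [15].
- Reserving a structure for the final correction is the absorbing method of Rödl, Ruciński and Szemerédi [18].

## 3 Structure of the Set of Power Vectors

### 3.1 A linear formula

In case PB, let $V=\mathbb R^n$ and $m(x)=2^{-n}$. In case SS, let $V=\mathbf 1^\perp$ and
$$m(x)=\frac1{4k\binom{n-1}{k}}\qquad\text{for }0<k=|x|<n.$$
Let $\Pi$ be the orthogonal projection onto $V$. Then $m(-x)=m(x)$, and
$$\psi(f)=\sum_{x\ne\pm\mathbf 1}m(x)f(x)\,\Pi x\qquad\text{whenever }f(\pm\mathbf 1)=0.\tag{3}$$
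Case PB is immediate. In case SS, the coefficient of $f(x)$ in the $i$-th entry of either side is $1/(2k\binom nk)$ if $x_i=1$, and $-1/(2(n-k)\binom nk)$ if $x_i=-1$.

The probabilities of adjacent points of $\Omega$ differ by a factor of at most $n$. Hence
$$\mathbb P[\partial_i\theta\ne0]\le2n\,\mathbb P(E)\qquad\text{if $\theta$ vanishes outside }E.\tag{4}$$

### 3.2 The divisibility conditions

Put $v(x)=4m(x)\Pi x$. By (3), this is the change in $\psi$ when $x$ turns from losing to winning and $-x$ does the opposite.

**Definition 1.** In case PB, $\Lambda$ is the lattice of vectors $u$ for which the numbers $2^{n-2}u_i$ are integers of equal parity. In case SS, $\Lambda$ is the lattice of vectors $u\in V$ for which all $M_nu_i$ and $M_{n-1}(u_i-u_j)$ are even integers.

**Lemma 1.** *(a) Every decisive game $f$ satisfies $\psi(f)-e_1\in\Lambda$.*

*(b) In case SS, $\Lambda$ is generated by the vectors $v(x)$ with $n/4\le|x|\le n/2$.*

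The proof is in Appendix A. Since $2^{n-2}$, $M_n$ and $M_{n-1}$ are even, part (a) says that the parity and divisibility conditions of Subsection 1.4 are necessary.

### 3.3 The reserved coalitions

From now on we fix a target $b_1\ge\dots\ge b_n>0$ with $b-e_1\in\Lambda$, and put $L=\log(2/b_n)$. We make the following *standing assumptions*.

- In case PB, $\|b\|_2\le1/2$ and $L\le n/4000$.
- In case SS, $b$ is a spread distribution.

In both cases it follows that
$$4000L\le n\le2^{2L},\qquad\text{and hence }n>2^{14}\text{ and }L>7.\tag{5}$$
In case PB, put $k_0=\lfloor n/4\rfloor$ and $\mathcal K=\{k_0,k_0+1\}$. In case SS, put $k_0=\lceil100L\rceil$ and $\mathcal K=\{k_0,\dots,\lfloor n/2\rfloor\}$. Either way, $100L\le k_0\le n/4$.

**Lemma 2.** *There are an antichain $\mathcal A=-\mathcal A$ in $\Omega$ and an odd function $s_0:\mathcal A\to\{-1,1\}$ with the following properties.*

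*(a) $|\mathcal A|\le80n^2|\mathcal K|$, and $k_0\le|a|\le n-k_0$ for all $a\in\mathcal A$.*

*(b) Suppose that $u=\sum_{x\in X}t_xv(x)$ lies in $\Lambda$, where $|X|\le n$ and $|t_x|\le1$. In case SS, suppose also that $k_0\le|x|\le n-k_0$ for all $x\in X$. Then $u=\psi(s-s_0)$ for some odd $s:\mathcal A\to\{-1,1\}$, where $s-s_0$ is extended by zero outside $\mathcal A$.*

The proof is in Appendix B.

**Definition 2.** Let $D$ be the set of points comparable with no member of $\mathcal A$. Define $h:\Omega\to\{-1,0,1\}$ to be $s_0$ on $\mathcal A$, $1$ strictly above a member of $\mathcal A$, $-1$ strictly below a member of $\mathcal A$, and $0$ on $D$.

Because $\mathcal A$ is a symmetric antichain, $h$ is well defined and odd. Also $\pm\mathbf 1\notin D$. By (5), $|\mathcal A|\le n^4\le2^{8L}$, while $(3/4)^{k_0}\le2^{-40L}$. Therefore
$$\begin{aligned}\mathbb P_p[x\ge a\text{ for some }a\in\mathcal A]&\le2^{-32L}&&(p\le3/4),\\ \mathbb P_p[x\le a\text{ for some }a\in\mathcal A]&\le2^{-32L}&&(p\ge1/4).\end{aligned}\tag{6}$$

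## 4 Breaking Ties by Complementary Cooperation

**Definition 3.** For a margin $F$, let
$$f_F=h+1_D\operatorname{sign}F,\qquad T(F)=\{x\in D:F(x)=0\},\qquad\ell_i(F)=\mathbb P[\partial_if_F\ne0].$$
We call $F$ *feasible* if $\psi(f_F+\theta)=b$ for some $\theta:\Omega\to[-1,1]$ that vanishes outside $T(F)$.

Thus $T(F)$ is the zero set of $f_F$, and $\theta$ describes the lottery used on ties.

### 4.1 Adding committees

**Lemma 3.** *Let $F$ be a feasible margin, and let $G$ be a margin without singleton terms. Put*
$$\lambda_i=\ell_i(F)+\mathbb P\big[x^{i+},x^{i-}\in T(F)\text{ and }\partial_iG\ne0\big].$$
*Suppose that $\lambda_i<b_i$ for every inactive player $i$. Then there are $w\in V$ and $\varepsilon>0$ such that $F'=F+\varepsilon(G+w\cdot x)$ is a feasible margin and:*

*(a) players active in $F$ are active in $F'$;*

*(b) $\ell_i(F')\le\lambda_i$ for every player inactive in $F'$;*

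*(c) $F'(x)=0$ if and only if $F(x)=0$ and $G(x)+w\cdot x=0$.*

*Proof.* Write $T=T(F)$ and $r=b-\psi(f_F)$. By feasibility and (3), $r=\sum_{x\in T}m(x)\theta(x)\Pi x$. For $w\in V$, put
$$J(w)=\sum_{x\in T}m(x)\,|G(x)+w\cdot x|-w\cdot r,\qquad f^w=f_F+1_T\operatorname{sign}(G+w\cdot x).$$
The function $J$ is convex and piecewise linear, and $J\ge-\sum_{x\in T}m(x)|G(x)|$. So it has a minimizer $w$. For $d\in V$ and small $t>0$, (3) gives
$$J(w+td)-J(w)=t\,d\cdot\big(\psi(f^{w+td})-b\big),\qquad\psi(f^{w+td})-b\in V.\tag{7}$$

Suppose that $w_i<0$ for an inactive player $i$, and let $w'=w+t\Pi e_i$ with $t>0$ small. As $w'_i<0$, the inequality $\partial_if^{w'}(x)>0$ requires that either $\partial_if_F(x)\ne0$, or $x^{i\pm}\in T$ and $\partial_iG(x)\ne0$. Hence $\psi_i(f^{w'})\le\lambda_i<b_i$. Then (7) gives $J(w')<J(w)$, a contradiction. So $w_i\ge0$ for all inactive players.

For small $\varepsilon$, $F'$ is therefore a margin, (a) and (c) hold, and $f_{F'}=f^w$. A player inactive in $F'$ has $w_i=0$. For such a player $\partial_if^w\ne0$ requires one of the same two events, which proves (b).

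Finally, $0$ is a subgradient of $J$ at $w$. This means that there are numbers $\theta'(x)\in[-1,1]$, vanishing outside $T(F')$, with
$$\sum_{x\in T}m(x)\big(\operatorname{sign}(G(x)+w\cdot x)+\theta'(x)\big)\Pi x=r.$$
By (3), $F'$ is feasible. ∎

We call $G=\sum_S\xi_Sg_S$ *generic* if its coefficients are linearly independent over $\mathbb Q$.

**Lemma 4.** *If $G$ is generic and $G+w\cdot x$ vanishes on $Z\subseteq\Omega$, then each $g_S$ occurring in $G$ agrees on $Z$ with a linear function of $x$.*

*Proof.* Suppose that $\sum_{x\in Z}z_xx=0$ with rational $z_x$. Then $\sum z_xG(x)=0$, so $\sum z_xg_S(x)=0$ for each $S$ by genericity. The rational relations among the points of $Z$ span the real ones. Hence $g_S$ respects every linear relation on $Z$. ∎

### 4.2 From many active players to an exact solution

**Lemma 5.** *Let $F$ be a feasible margin with at least $4000L$ active players and at most $n$ non-singleton terms. Suppose that $\ell_i(F)\le b_i/2$ for every inactive player. In case SS, suppose also that $\mathbb P_p[F=0]\le2^{-5L}$ for $p\notin[1/4,3/4]$, and that every zero $x$ of $F$ satisfies $k_0\le|x|\le n-k_0$.*

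*Then $b$ is the power vector of a decisive C-WMMG of dimension at most $|\mathcal A|+n^2$.*

*Proof.* For a triple of players,
$$g_{\{i,j,k\}}=\tfrac14(x_i+x_j+x_k+x_ix_jx_k).\tag{8}$$

*Step 1: all players become active.* Choose $t=\lceil1280L\rceil$ disjoint triples $S_1,\dots,S_t$ of active players. Apply Lemma 3 with a generic $G$ on these triples. This is allowed because $\lambda_i=\ell_i(F)$ for inactive $i$. Call the result $F_1$.

By Lemma 4, the points of $T(F_1)$ satisfy $t$ equations of the form $g_{S_j}(x)-w^j\cdot x=0$. Regard these as a linear system of rank $t$ in the $n+t$ quantities $x_i$ and $g_{S_j}(x)$. Group its columns into blocks, with four columns for each triple and one for each remaining player. Let $Y_j\in\mathbb R^t$ be the contribution of block $j$ to the left side, and let $H_j$ be the span of the columns in later blocks. Every solution satisfies
$$Y_1+\dots+Y_j\in H_j\qquad\text{for all }j.$$

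The spaces $H_j$ decrease from $H_0=\mathbb R^t$ to $0$, so $H_j\ne H_{j-1}$ for at least $t/4$ indices $j$. For such an index, take a linear functional that vanishes on $H_j$ but not on $H_{j-1}$. By (8), its value on $Y_j$ is a nonconstant function of the at most three votes in block $j$. So for $p\in[1/4,3/4]$, the $j$-th condition has probability at most $63/64$, given the earlier blocks. Hence
$$\mathbb P_p(T(F_1))\le(63/64)^{t/4}\le2^{-5L}.$$
In case SS the hypothesis covers the other values of $p$. Thus $\mathbb P(T(F_1))\le2^{-5L}$ in both cases.

If $i$ were inactive in $F_1$, then feasibility, (4) and (5) would give
$$b_i\le\ell_i(F_1)+2n2^{-5L}\le b_i/2+2^{-2L}<b_i.$$
So every player is active.

*Step 2: at most $n$ pairs of ties remain.* Apply Lemma 3 to $F_1$, with a generic $G$ on all triples containing player 1. Call the result $F_2$, and put $X=\{x\in T(F_2):x_1=1\}$.

Consider the restrictions to $X$ of the linear functions of $x$. They form a space of dimension at most $n$, which contains the constant $x_1=1$ and separates points. By Lemma 4 and (8), this space contains every product $x_ix_j$, so it is closed under multiplication. It therefore contains all functions on $X$, and $|X|\le n$.

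*Step 3: the error is cancelled.* Let $F_3=F_2+\varepsilon x_1$ with $\varepsilon>0$ small. It has no zeros, and it has the sign of $F_2$ wherever $F_2\ne0$. Put $f=f_{F_3}$.

For an odd $s:\mathcal A\to\{-1,1\}$, regard each $a\in\mathcal A$ as a committee and form
$$G_s=\sum_{a\in\mathcal A}(2+s(a))\,g_a.$$
This margin is zero on $D$, positive strictly above members of $\mathcal A$, and negative strictly below them. At $a\in\mathcal A$ it equals $2s(a)$. So for large $B$,
$$f+s-s_0=\operatorname{sign}(F_3+BG_s).$$
This is a decisive C-WMMG of dimension at most $|\mathcal A|+n^2$.

Taking $s=s_0$ shows that $f$ is decisive, so $u=b-\psi(f)$ lies in $\Lambda$ by Lemma 1. If $\theta$ witnesses the feasibility of $F_2$, then (3) gives
$$u=\sum_{x\in X}\frac{\theta(x)-\theta(-x)-2}{4}\,v(x).$$
The points of $X$ are zeros of $F$, so Lemma 2(b) applies. It provides $s$ with $\psi(f+s-s_0)=b$. ∎

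It remains to find, for each index, a margin to which Lemma 5 applies.

## 5 Prescribing Penrose-Banzhaf Indices

This section concerns case PB.

### 5.1 Activating players by tribes

**Definition 4.** The *tribes* of a margin are its committees with more than one member. A player is *fresh* if she occurs in no term. A margin $F$ is *good* if:

- it is feasible and its tribes are disjoint;
- $\ell_i(F)\le b_i/2$ for every inactive player;
- $\ell_i(F)\le b_i/4$ for every fresh player.

**Lemma 6.** *The zero margin is good.*

*Proof.* By (6), $\zeta=\mathbb P(\Omega\setminus D)\le2^{-31L}$. Hence $\ell_i(0)\le2\zeta\le b_i/4$.

The vectors $\psi(\theta)$, with $|\theta|\le1$ and $\theta$ supported on $D$, form a compact convex set with support function $w\mapsto\mathbb E[1_D|w\cdot x|]$. Let $\|w\|_2=1$. Then $\mathbb E(w\cdot x)^2=1$ and $\mathbb E(w\cdot x)^4\le3$, so Hölder's inequality gives $\mathbb E|w\cdot x|\ge1/\sqrt3$. By Cauchy-Schwarz,
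$$w\cdot(b-\psi(h))\le\tfrac12+\sqrt\zeta\le\tfrac1{\sqrt3}-\sqrt\zeta\le\mathbb E[1_D|w\cdot x|].$$
So the set contains $b-\psi(h)$, and the zero margin is feasible. ∎

**Lemma 7.** *Let $F$ be good, put $\pi_0=\mathbb P[F=0]$, and let $R\subseteq N$ meet no tribe of $F$. Then there is a good margin $F'$, whose tribes are those of $F$ and some subsets of $R$, such that*
$$\sum_{i\in R\text{ inactive in }F'}\gamma(b_i)\le208\,\pi_0.$$

*Proof.* Place $i\in R$ in class $j\ge2$ if $2^{-j}<b_i\le2^{1-j}$. Call $\gamma(b_i)$ the *mass* of $i$. A member of class $j$ has mass at most $2^{1-j}/j$, so any $j+4$ or fewer members have total mass at most $6\cdot2^{-j}$.

We add tribes one at a time. Write $F$ for the current good margin and $\pi=\mathbb P[F=0]$. Feasibility gives $b_i\le\ell_i(F)+\pi$. Therefore
$$2^{-j}<\tfrac43\pi\qquad\text{if class $j$ has a fresh member.}\tag{9}$$

Suppose that class $j$ has at least $j+4$ fresh members. Put $k=\lceil j+4+\log\pi\rceil$. By (9), $4\le k\le j+4$, and
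$$2^{-j-5}<\pi2^{-k}\le2^{-j-4}.$$
Choose a set $S$ of $k$ fresh members of the class, and let $G=g_S$. The event $F=0$ is independent of the votes in $S$. So in Lemma 3,
$$\lambda_i\le\ell_i(F)+\pi2^{2-k}\le b_i/2\quad(i\in S),\qquad\lambda_i=\ell_i(F)\quad(i\notin S).$$
That lemma gives a good margin with the additional tribe $S$.

Since $k\ge3$, the function $g_S$ is not affine. For every choice of the votes outside $S$, $g_S+w\cdot x$ is therefore nonzero for some choice of the votes in $S$. By Lemma 3(c), $\pi$ decreases by at least $\pi2^{-k}>2^{-j-5}$. So the mass of $S$ is at most 192 times this decrease.

Stop when every class $j$ has fewer than $j+4$ fresh members. The new tribes have total mass at most $192\pi_0$. By (9), the remaining fresh members of $R$ have total mass at most $6\cdot2\cdot\frac43\pi_0=16\pi_0$. Every inactive member of $R$ is fresh or lies in a new tribe. ∎

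### 5.2 The exact solutions

**Theorem 1.** *Let $b_1\ge\dots\ge b_n>0$. Suppose that the numbers $2^{n-2}b_i$ are integers of equal parity, that $\|b\|_2\le1/2$, and that*
$$\sum_{i>4000\log(2/b_n)}\frac{b_i}{\log(2/b_i)}>208.$$
*Then $b$ is the Penrose-Banzhaf vector of a decisive C-WMMG of dimension $O(n^2)$.*

*Proof.* The sum is nonempty, so $n>4000L$ and the standing assumptions hold. Apply Lemma 7 to the zero margin with $R=N$. The inactive players then have total mass at most 208. Since $\gamma$ is increasing, more than $4000L$ players are active. Now apply Lemma 5, with $|\mathcal A|\le160n^2$. ∎

**Theorem 2.** *Let $\sigma$ be a spread rational distribution with least common denominator $Q$.*

*(a) If $Q\|\sigma\|_2\le2^{n-4}$, and in particular if $Q\le2^n$, then $\sigma$ is the normalized Penrose-Banzhaf vector of a decisive C-WMMG of dimension $O(n^2)$.*

*(b) If $Q\|\sigma\|_2>2^{n-2}$, then $\sigma$ is not the normalized Penrose-Banzhaf vector of any decisive game.*

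*Proof.* (a) Order the players so that $\sigma_1\ge\dots\ge\sigma_n$. By (1), $\|\sigma\|_2\le\sqrt{\sigma_1}\le1/16$, which justifies the special case $Q\le2^n$.

Put $b=2^{3-n}tQ\sigma$, where $t\ge1$ is the largest integer for which $\|b\|_2\le1/2$. Then all $2^{n-2}b_i$ are even, $\|b\|_2\ge1/4$, and $b\ge\sigma$. Hence
$$L\le\log(2/\sigma_n)\le c/\sigma_1\le cn,$$
and the standing assumptions hold.

Apply Lemma 7 to the zero margin, with $R$ the set of odd-numbered players. We claim that the resulting margin $F$ satisfies
$$\mathbb P[F=0]\le2^{20}b_1.$$
We may assume $b_1<2^{-20}$. Then
$$b_i^2=\gamma(b_i)\,b_i\log(2/b_i)\le21\cdot2^{-20}\gamma(b_i),$$
so the inactive odd players have $\sum b_i^2\le1/64$. All odd players together have $\sum b_i^2\ge\|b\|_2^2/2\ge1/32$. Thus the number $r$ of active players is at least $1/(64b_1^2)$. The margin is strictly increasing in each active vote. After the other votes are fixed, its zeros form an antichain, so Sperner's theorem gives
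$$\mathbb P[F=0]\le2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}\le8b_1.$$
This proves the claim.

Apply Lemma 7 again, now to $F$ and the even-numbered players. Since $b_i\le L\gamma(b_i)$, the inactive even players then have $\sum b_i\le2^{28}Lb_1$. All even players together have $\sum b_i\ge(\|b\|_1-b_1)/2$, and $\|b\|_1/b_1=1/\sigma_1\ge L/c$. So the number of active players is at least
$$\frac L{2c}-\frac12-2^{28}L\ge4000L.$$
Lemma 5 gives a game with vector $b$, whose normalization is $\sigma$.

(b) If a decisive $f$ attains $\sigma$, then the integer vector $2^{n-2}\psi(f)$ is a positive multiple of the primitive integer vector $Q\sigma$. Bessel's inequality gives $\|\psi(f)\|_2\le1$, so $Q\|\sigma\|_2\le2^{n-2}$. ∎

The first example shows that Theorem 2(a) fails if $c$ is replaced by a large constant.

**Example 1.** Let $n$ be large, put $a=\lceil9C_0n/\log n\rceil$, and let $\sigma$ be proportional to $(a,a,1,\dots,1)$. Its denominator is at most $2n$, and $\sigma_{\max}\log(2/\sigma_{\min})=O(1)$.

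Suppose that a decisive $f$ has a vector $b$ proportional to $\sigma$. Let $g$ be the restriction of $f$ to $x_1=1$, $x_2=-1$. Since $f$ is odd, $\mathbb Eg=b_1-b_2=0$. Each influence of $g$ is at most $4b_3\le4/a$. So (2) gives $1\le C_0n\gamma(4/a)$, which is false for large $n$.

The second example shows that the factor 4000 in Theorem 1 cannot be lowered to $1/4$, whatever constant replaces 208.

**Example 2.** Let $n$ be large and $k=\lfloor\sqrt n\rfloor$. Let $b_1=\dots=b_k$ be an odd multiple of $2^{-k}$ between $1/(4\sqrt k)$ and $1/(3\sqrt k)$, and let the other entries equal $2^{-2k}$. The parity and norm conditions hold, $L=2k+1$, and $\sum_{i>L/4}\gamma(b_i)\to\infty$.

Suppose that $f$ has vector $b$. Let $\bar f$ be its average over the last $n-k$ votes, and let $g$ be the sign of $\bar f$, with zeros replaced by 1. The Poincaré inequality gives
$$\mathbb E|f-g|=1-\mathbb E|\bar f|\le1-\mathbb E\bar f^2\le\sum_{i>k}b_i<2^{-k}.$$
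So $b_1$ differs by less than $2^{-k}$ from $\mathbb E[gx_1]$, which is a multiple of $2^{1-k}$. This is impossible.

## 6 Prescribing Shapley-Shubik Indices

In case SS, a weighted majority game serves as the starting margin. We first need to know that a large weight gives large power.

### 6.1 The starting margin

**Lemma 8.** *Let $w$ be a distribution whose largest entry is $w_1$. Then $\psi_1(\operatorname{sign}(w\cdot x))\ge w_1/132$.*

*Proof.* Consider the two weighted games with winning conditions $w(C)\ge1/2$ and $w(C)>1/2$. Let the players arrive at independent uniform times in $[0,1]$. The *pivot* is the player whose arrival makes the coalition winning. Reversing time exchanges the two games and preserves the pivot. So they have the same Shapley-Shubik vector $\phi$, and by linearity $\phi=\psi(\operatorname{sign}(w\cdot x))$. Also $\phi_j\le\phi_1$ for all $j$, since player 1 has the largest weight.

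Call $j$ *light* if $w_j<w_1/2$. At most $2/w_1$ players are not light, so the pivot is one of them with probability at most $2\phi_1/w_1$. Markov's inequality, applied to the weight arriving in each end interval, shows that the pivot arrives outside $[1/8,7/8]$ with probability at most $1/2$.

In either game, let $E$ be the event that, with player 1 absent, the coalition becomes winning on the arrival of a light player $j$ at a time $t\ge1/8$. Condition on $j$, on $t$, and on the set $S$ of earlier players other than 1. Then $w(S)\le1/2$, and the arrival times in $S$ are uniform on $[0,t]$.

Let $I=[(1-w_1/2)t,\,t]$. The weight of $S$ arriving during $I$ has mean at most $w_1/4$, so it is at most $w_1/2$ with probability at least $1/2$. Independently, player 1 arrives during $I$ with probability at least $w_1/16$. If both happen, her predecessors are losing, and she brings their weight to at least $w(S)+w_1/2>w(S)+w_j$. She is then the pivot. Thus $\Pr(E)\le32\phi_1/w_1$.

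If the pivot is light, arrives in $[1/8,7/8]$ and precedes player 1, then $E$ occurs. Reversing time gives the same bound when the pivot follows player 1. Altogether,
$$1\le\tfrac12+(2+32+32)\,\phi_1/w_1.\qquad∎$$

**Lemma 9.** *In case SS, there is a distribution $w$ such that $F=w\cdot x$ satisfies the hypotheses of Lemma 5.*

*Proof.* Put $W=200b_1$ and
$$\mathcal W=\Big\{w:\ \sum_iw_i=1,\ \ -1/n\le w_i\le W\text{ for all }i\Big\}.$$
Each $w\in\mathcal W$ has $\|w\|_1\le3$, and so $\|w\|_2^2\le3W$. Hoeffding's inequality and (1) give
$$\mathbb P_p[w\cdot x\le0]\le e^{-1/(24W)}\le2^{-32L}\qquad(p\ge3/4).\tag{10}$$
The same bound holds for $\mathbb P_p[w\cdot x\ge0]$ when $p\le1/4$.

Let $f^w=h+1_D\operatorname{sign}(w\cdot x)$. We claim that, under every $\mathbb P_p$, this function differs from $\operatorname{sign}(w\cdot x)$ with probability at most $2^{-31L}$.

- For $p\in[1/4,3/4]$, this follows from (6).
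- For $p\ge3/4$, both functions equal 1 unless $w\cdot x\le0$ or $x\le a$ for some $a\in\mathcal A$. So (6) and (10) apply.
- The range $p\le1/4$ is symmetric.

By (4) and (5), for all $w\in\mathcal W$ and all $i$,
$$\mathbb P\big[\partial_if^w\ne\partial_i\operatorname{sign}(w\cdot x)\big]\le\frac{b_n}4,\qquad\big|\psi_i(f^w)-\psi_i(\operatorname{sign}(w\cdot x))\big|\le\frac{b_n}2.\tag{11}$$

Efficiency of the Shapley value gives $\sum_i\psi_i(h)=(h(\mathbf 1)-h(-\mathbf 1))/2=1$. Hence $r=b-\psi(h)$ lies in $V$. Let $w$ minimize
$$J(w)=\sum_{x\in D}m(x)|w\cdot x|-w\cdot r$$
over $\mathcal W$. Formula (7) holds for this $J$ and every $d\in V$.

Suppose that $\min_iw_i<0$, and let $I$ be the set of players attaining the minimum. A small step in direction $\Pi1_I$ leads to a point $w'\in\mathcal W$ that is still negative on $I$. By (11), $\psi_i(f^{w'})\le b_n/2<b_i$ for $i\in I$. So the step decreases $J$, by (7). Hence $w\ge0$.

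Suppose next that $\max_iw_i=W$, and let $I$ be the set of players attaining the maximum. A small step in direction $-\Pi1_I$ leads to a distribution $w'\in\mathcal W$. The members of $I$ still have the largest weight, and it exceeds $198b_1$. By Lemma 8 and (11),
$$\psi_i(f^{w'})>\tfrac32b_1-\tfrac12b_n\ge b_i\qquad(i\in I).$$
Again the step decreases $J$.

Thus $0\le w_i<W$ for all $i$, and $w$ lies in the relative interior of $\mathcal W$. So $0$ is a subgradient of $J$ on the hyperplane $\sum_iw_i=1$. As in Lemma 3, this says that $F=w\cdot x$ is feasible.

At least $1/W\ge L/(200c)\ge4000L$ players are active. An inactive player has $\ell_i(F)\le b_n/4$ by (11). The required bound on $\mathbb P_p[F=0]$ follows from (10). At a zero of $F$, both the coalition and its complement have weight $1/2$, so each has at least $1/(2W)\ge k_0$ members. ∎

### 6.2 The exact solutions

**Theorem 3.** *For a spread distribution $\sigma$, the following are equivalent.*

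*(a) $\sigma$ is the Shapley-Shubik vector of a decisive simple game.*

*(b) All the numbers $M_n\sigma_i$ and $M_{n-1}(\sigma_i-\sigma_j)$ are even integers.*

*(c) $\sigma$ is the Shapley-Shubik vector of a decisive C-WMMG of dimension at most $41n^3$.*

*Proof.* Lemma 1(a) shows that (a) implies (b). Under (b), the standing assumptions hold for $b=\sigma$, after reordering the players. Lemmas 9 and 5 then give (c), since $|\mathcal A|\le40n^3$. Finally, (c) implies (a). ∎

Targets that are irrational, or have zero entries, can be treated by rounding.

**Corollary 1.** *There is an absolute constant $c'>0$ with the following property. Every distribution $\sigma$ with $\sigma_{\max}\le c'/\log n$ is within $\ell_1$-distance $2^{-c'/\sigma_{\max}}$ of the normalized Penrose-Banzhaf vector of a decisive C-WMMG of dimension $O(n^2)$. The same holds for the Shapley-Shubik index, with dimension $O(n^3)$.*

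*Proof.* Put $r=1/\sigma_{\max}$ and $\eta=2^{-cr/4}$, so that $(\log n)/c'\le r\le n$. Let $\delta=2^{-n}$ in case PB and $\delta=2/M_{n-1}$ in case SS. By Appendix A, $\delta\le2^{3-n}$. If $c'$ is small enough, then $\delta\le\eta/(2n)$ and $\log(4n)\le cr/4$.

Round $(1-\eta)\sigma+(\eta/n)\mathbf 1$ to a distribution $\sigma'$ whose entries are multiples of $\delta$, changing each entry by less than $\delta$. Then
$$\sigma'_{\max}\le2/r,\qquad\log(2/\sigma'_{\min})\le\log(4n/\eta)\le cr/2.$$
So $\sigma'$ is spread, and Theorem 2 or Theorem 3 applies to it. Its distance from $\sigma$ is at most $3\eta$, which is at most $2^{-c'r}$ for small $c'$. ∎

## 7 Concluding Remarks

For spread targets, the obstacles to exact design of a decisive rule are arithmetic, and complementary cooperation gives a description of polynomial dimension. Several questions remain.

(a) Our proofs minimize sums with exponentially many terms and do not give an efficient algorithm. Can the games be found in polynomial time? It would also be useful to lower the constants to the size of real councils.

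(b) Example 1 concerns the Penrose-Banzhaf index. We do not know how far condition (1) can be weakened in Theorem 3.

(c) We do not know whether the dimensions $O(n^2)$ and $O(n^3)$ can be reduced to $O(n)$.

(d) Cao and Yang also study the Holler-Packel and Deegan-Packel indices. These are not linear in the game, so Lemma 3 does not apply to them.

## Appendix A. The Divisibility Conditions

*Proof of Lemma 1.* For $1\le k\le r$, the exponent of a prime $p$ in $k\binom rk=\frac{r!}{(k-1)!(r-k)!}$ is
$$\sum_{j\ge1}\Big(\Big\lfloor\frac r{p^j}\Big\rfloor-\Big\lfloor\frac{k-1}{p^j}\Big\rfloor-\Big\lfloor\frac{r-k}{p^j}\Big\rfloor\Big).\tag{12}$$
Each term is 0 or 1, and it is 0 when $p^j>r$. Hence $k\binom rk$ divides $M_r$. In particular, $M_r\ge r\max_k\binom{r-1}{k-1}\ge2^{r-1}$.

(a) The dictatorship $x_1$ has power vector $e_1$. By (3),
$$\psi(f)-e_1=\sum_{x:\ f(x)=1,\ x_1=-1}v(x).$$
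In case PB, $v(x)=2^{2-n}x\in\Lambda$. In case SS, with $k=|x|$, the entries of $v(x)$ take the two values
$$\frac2{k\binom nk}\quad\text{and}\quad-\frac2{(n-k)\binom nk},\qquad\text{whose difference is }\frac2{k\binom{n-1}k}.$$
So $v(x)\in\Lambda$ in this case too.

(b) Let $r\in\{n-1,n\}$. We first show that the numbers $k\binom rk$ with $k\in[n/4,3n/4]$ have least common multiple $M_r$. Consider a prime power $p^e\le r$.

- If $p^e\le3n/4$, the interval contains a multiple $k$ of $p^e$.
- Otherwise, choose a multiple $k$ of $p^{e-1}\le n/2$ in the interval. The terms $j<e$ of (12) equal 1 because $p^j$ divides $k$. The term $j=e$ equals 1 because $k-1$ and $r-k$ are both less than $p^e$.

In either case $p^e$ divides $k\binom rk$, as required.

Let $\Lambda'\subseteq\Lambda$ be the lattice generated by the stated vectors. Since $v(-x)=-v(x)$, it contains $v(x)$ whenever $n/4\le|x|\le3n/4$. Taking differences of coalitions of equal size, and using the case $r=n-1$, we see that $\Lambda'$ contains every vector $\frac2{M_{n-1}}(e_i-e_j)$. By the case $r=n$, the first entries of the vectors in $\Lambda'$ fill $\frac2{M_n}\mathbb Z$.

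Given $u\in\Lambda$, subtract a vector of $\Lambda'$ so that the first entry becomes zero. All entries are now multiples of $2/M_{n-1}$, and they sum to zero. Such a vector lies in $\Lambda'$. ∎

## Appendix B. Constructing the Reserved Coalitions

*Proof of Lemma 2.* For $k\in\mathcal K$, let $m_k$ be the value of $m$ on coalitions of size $k$. Put
$$\alpha_{k,i}=8m_k(e_i-e_n)\quad(i<n),\qquad\beta_k=v(\{1,\dots,k\}).$$
Every coalition $C$ of size $k$ satisfies
$$v(C)=\beta_k+\sum_{i<n}\epsilon_i\alpha_{k,i}\qquad\text{with }\epsilon_i\in\{-1,0,1\}.\tag{13}$$

**The gadgets.** For each $k\in\mathcal K$ we use two kinds of gadget.

- A *swap* for $i<n$ is a pair of coalitions $R\cup\{i\}$ and $R\cup\{n\}$, where $|R|=k-1$ and $i,n\notin R$. We take $20n$ swaps for each $i$.
- A *single* is one coalition $R\cup\{n\}$, where $|R|=k-1$ and $n\notin R$. We take $20n$ singles.

The sets $R$ are chosen independently. Each consists of two players from $\{1,2,3\}$ and a uniformly random set of $k-3$ players from $\{4,\dots,n-1\}$. For a swap, both parts avoid $i$.

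Any two of these coalitions intersect in $\{1,2,3\}$, and each has at most $n/2$ members. The random part of one gadget is contained in a given coalition of another gadget with probability at most
$$\Big(\frac{n/2}{n-5}\Big)^{k_0-3}\le(2/3)^{40\log n}\le n^{-20},$$
because $k_0\ge100L\ge50\log n$. There are at most $n^8$ such pairs. So we can fix a choice in which the coalitions are distinct and none contains another.

Let $\mathcal A$ consist of these coalitions and their complements. No two of the chosen coalitions are disjoint, and no two cover $N$. Hence $\mathcal A$ is an antichain, and (a) holds.

Define $s_0$ as follows, always giving complementary coalitions opposite values. For each $k$ and $i$, in half of the swaps $R\cup\{i\}$ loses and $R\cup\{n\}$ wins. In the other half the reverse holds. For each $k$, half of the singles lose and half win.

Reversing a swap changes $\psi$ by $\pm\alpha_{k,i}$, and reversing a single $C$ changes it by $\pm v(C)$. Each sign is available $10n$ times. Consequently, **every integer combination of the $\alpha_{k,i}$ and $\beta_k$ with coefficients of absolute value at most $5n$ equals $\psi(s-s_0)$ for some odd $s$.** To obtain it, first reverse singles to get the required multiples of the $\beta_k$. By (13), at most $10n$ swaps for each pair $(k,i)$ then correct the remainder.

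It remains to write the vector $u$ of part (b) as such a combination.

**Case PB.** Measure vectors in units of $2^{2-n}$, and let $k=k_0$. Then $u$ has integer entries of equal parity, with $|u_i|\le n$. The vector $\beta_k$ has entries $\pm1$ and sum $2k-n\in[-n,-n/2]$. Also
$$\beta_{k+1}-\beta_k=2e_{k+1},\qquad\alpha_{k,i}=2(e_i-e_n).$$
Choose an integer $z\equiv u_1\pmod2$ within distance 1 of $\sum_iu_i/(2k-n)$. Then $|z|\le2n+1$. The vector $u-z\beta_k$ has even entries, and their sum is $2z'$ for an integer $z'$ with $|z'|\le n/2$. So
$$u-z\beta_k-z'(\beta_{k+1}-\beta_k)$$
has sum zero and even entries of absolute value at most $4n+1$. It is therefore an integer combination of the $\alpha_{k,i}$. All the coefficients used have absolute value at most $5n$.

**Case SS.** Replacing $x$ by $-x$ and $t_x$ by $-t_x$ where necessary, we may assume that $|x|\in\mathcal K$ for all $x\in X$. By (13), $u$ is a real combination of the $\alpha_{k,i}$ and $\beta_k$ with a coefficient vector $y$ satisfying $\|y\|_\infty\le n$. By Lemma 1(b) and (13), $u$ also has an integer coefficient vector $z$.

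The generators satisfy the relations
$$k\,\alpha_{k,i}=(n-k-1)\,\alpha_{k+1,i}\quad(k,k+1\in\mathcal K),\qquad n\beta_k=\sum_{i<n}(n1_{i\le k}-k)\,\alpha_{k,i}.$$
These express every generator in terms of the linearly independent vectors $\alpha_{k_0,i}$. So they span all real relations among the generators. Their coefficients are integers of absolute value at most $n$, and each generator occurs in at most three of them.

Write $z-y$ as a real combination of these relations, and round each multiplier to a nearest integer. Subtracting the rounded combination from $z$ gives another integer coefficient vector for $u$. It differs from $y$ by at most $3n/2$ in each entry, so its entries have absolute value at most $5n$. ∎

## References

1. N. Alon, P. H. Edelman: The inverse Banzhaf problem. Social Choice and Welfare 34 (2010).
2. M. Ben-Or, N. Linial: Collective coin flipping. In: Randomness and Computation (1990).
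3. Z. Cao, X. Yang: Complementary cooperation, minimal winning coalitions, and power indices. arXiv:0904.2060.
4. C. K. Chow: On the characterization of threshold functions. Symposium on Switching Circuit Theory and Logical Design (1961).
5. A. De, I. Diakonikolas, R. A. Servedio: The inverse Shapley value problem. Games and Economic Behavior 105 (2017).
6. M. Dhar, K. Mittal, C. Thomas: Existence of fair resolute voting rules. arXiv:2602.13894.
7. I. Diakonikolas, C. Pavlou: On the complexity of the inverse semivalue problem for weighted voting games. AAAI (2019).
8. J. Kahn, G. Kalai, N. Linial: The influence of variables on Boolean functions. FOCS (1988).
9. S. Klein, A. Levi, M. Safra, C. Shikhelman, Y. Spinka: On the converse of Talagrand's influence inequality. arXiv:1506.06325.
10. S. Kurz: The inverse problem for power distributions in committees. Social Choice and Welfare 47 (2016).
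11. S. Kurz, S. Napel: Heuristic and exact solutions to the inverse power index problem for small voting bodies. Annals of Operations Research 215 (2014).
12. I. Lindner, M. Machover: L. S. Penrose's limit theorem: proof of some special cases. Mathematical Social Sciences 47 (2004).
13. A. Meyerowitz: Maximal intersecting families. European Journal of Combinatorics 16 (1995).
14. A. Neyman: Renewal theory for sampling without replacement. Annals of Probability 10 (1982).
15. A. M. Odlyzko: On subspaces spanned by random selections of ±1 vectors. Journal of Combinatorial Theory A 47 (1988).
16. R. O'Donnell, R. A. Servedio: The Chow parameters problem. SIAM Journal on Computing 40 (2011).
17. G. Owen: Multilinear extensions of games. Management Science 18 (1972).
18. V. Rödl, A. Ruciński, E. Szemerédi: A Dirac-type theorem for 3-uniform hypergraphs. Combinatorics, Probability and Computing 15 (2006).
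19. M. Talagrand: On Russo's approximate zero-one law. Annals of Probability 22 (1994).
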